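\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\smallskip\noindent\textbf{Proof:~}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{No Bias Trick for Standardized Robust\\ Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bias trick lets Robust Principal Component Analysis (RPCA) center the
non-outliers without knowing them.
We show that, under the Exponential Time Hypothesis, no efficient method can also
scale them to unit variance, even approximately and even with one principal vector.
For every fixed rank the standardized problem is equivalent in approximability,
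up to logarithmic factors, to Minimum $k$-Union.
This gives the ratio $n^{1/4+\epsilon}$ on $n$ points, with a conditionally optimal exponent.
\end{abstract}

\section{Introduction}
Principal Component Analysis (PCA) is commonly preceded by two steps.
Each variable is centered, and it is then scaled to unit variance.
The second step matters whenever the variables are measured in different units.
Outliers corrupt both steps, so an RPCA algorithm that removes outliers should take
the means and the variances from the points that it keeps.

He, Wan and Schweitzer~\cite{HWS} deal with the means.
Their bias trick appends a large constant to every point and calls an uncentered
algorithm with one more principal vector.
They propose it as a way of adding optimal centering to an arbitrary robust algorithm.
The variances are left alone, and this is visible in their plots of the wine data:
the first principal coordinate has a range of about 1400, and the second of less than 90.
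We ask whether some other trick can take care of the variances.

Earlier work on the complexity of RPCA concerns unscaled data.
There is an exact polynomial time algorithm for fixed dimension~\cite{FGPS},
and a polynomial time $(1{+}\epsilon)$-approximation for fixed rank~\cite{DFPS}.
Other algorithms use extra principal vectors or remove extra points~\cite{BK},
and sampling algorithms for the centered case appear in~\cite{DP}.
The inapproximability results in~\cite{HM,BK,FGPS} encode the edges of a graph as
data points, an idea that we also use. They need a rank that grows with the input.
The closest work on scaled data that we know is by Harary~\cite{Harary}.
He conjectures that in the plane the optimal outliers can be separated from the other
points by a conic, and bases a polynomial time algorithm on this conjecture.

We show that scaling is hard already at rank one.
At every fixed rank, its best approximation ratio is that of Minimum $k$-Union,
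up to logarithmic factors.
It stays hard if the algorithm may remove half of the data and use many extra principal vectors.
We also give an explicit example in the plane.
It rules out, with no complexity assumption, every exact trick that maps the points one by one
into a space of bounded dimension, and it disproves the conjecture of~\cite{Harary}.

\section{Standardized RPCA}\label{sec:def}
The input is a rational matrix $X$ of size $m{\times}n$ and a number $k<n$ of outliers.
The columns are the points, and the rows $y_1,\ldots,y_m$ are the variables.
The rank $r$ error of a set $S$ of points is computed as follows:
\begin{description}
\item[1.] Delete the columns that are not in $S$.
\item[2.] Center each row and scale it to unit length. A constant row becomes zero.
Call the result $Z_S$.
\item[3.] Let $E_r(S)$ be the sum of all but the $r$ largest eigenvalues of the
correlation matrix $Z_SZ_S^T$.
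\end{description}
Standardized RPCA asks for a set $S$ of size $\ell=n-k$ that minimizes $E_r(S)$.
The minimum is denoted by $\OPT_r$.
An algorithm has ratio $\alpha$ if it returns a set of size $\ell$ with error at most $\alpha\,\OPT_r$.

By the Eckart--Young theorem,
\begin{equation}\label{err}
E_r(S)=\min_{\mathcal L}\ \sum_{j=1}^m
\frac{\dist^2(y_j,\mathcal L)}{\dist^2(y_j,\spn\one)} .
\end{equation}
Here the rows are restricted to $S$, the minimum is over subspaces
$\mathcal L\subseteq\mathbb R^S$ of dimension at most $r{+}1$ that contain
the all-ones vector $\one$, and $0/0=0$.

Each term of~\eqref{err} is at most 1, and this is the source of the difficulty.
Once a point of $S$ has spoiled a variable, other points can spoil the same variable for free.
The error therefore behaves like the size of a union.

\section{The Cost of Scaling}\label{sec:main}
In Minimum $k$-Union (MkU) we are given $N$ finite sets and a number $h$,
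and must choose $h$ of the sets so that their union is as small as possible.
All proofs are in the Appendix.

\paragraph{Theorem~1.}
Fix $r\ge1$, and let $\alpha\ge1$ be a nondecreasing function.
\begin{description}
\item[Part 1.] If standardized RPCA of rank $r$ has a polynomial time algorithm with ratio
$\alpha(n)$, then MkU has one with ratio $2\alpha(cN)$, where $c$ depends only on $r$.
\item[Part 2.] If MkU has a polynomial time algorithm with ratio $\alpha(N)$, then
standardized RPCA of rank $r$ has one with ratio $O(\alpha(n)\log^2 n)$.
\end{description}

Both reductions are deterministic, and they apply to randomized algorithms as well.
Chlamt\'a\v{c}, Dinitz and Makarychev~\cite{CDM} approximate MkU within $O(N^{1/4+\epsilon})$
for every $\epsilon>0$. They also show that the exponent $1/4$ cannot be lowered under their
hypergraph Dense versus Random conjecture. This gives:

\paragraph{Corollary.}
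For every fixed $r\ge1$ and $\epsilon>0$, standardized RPCA can be approximated within
$O(n^{1/4+\epsilon})$ in polynomial time.
Under the conjecture of~\cite{CDM} it cannot be approximated within $n^{1/4-\epsilon}$.

\medskip
In practice one is often willing to remove more than $k$ points, or to use more than
$r$ vectors. The next theorem shows that this does not remove the hardness.
It assumes only the Exponential Time Hypothesis (ETH), that 3-SAT requires
exponential time in the number of variables.

\paragraph{Theorem~2.}
Assume ETH. There is a constant $c$ such that, with $\alpha=n^{1/(\log\log n)^c}$,
no polynomial time algorithm always finds a set $S$ with
\[
|S|\ge n/2 \qquad\text{and}\qquad E_{\lfloor\alpha\rfloor}(S)\le\alpha\,\OPT_1 .
\]
This holds even for inputs with $k\le\sqrt n$.

\medskip
Uncentered RPCA of fixed rank can be solved within any fixed ratio $1{+}\epsilon$ in
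polynomial time~\cite{DFPS}.
Under ETH, then, no polynomial time transformation turns such a solver into a standardized one
with constant, or even polylogarithmic, ratio.
The transformation may be nonlinear, may depend on all the data, and may call the solver many times.

\section{An Example in the Plane}\label{sec:plane}
We now consider exact solvers.
Let $m=2$ and $r=1$. If neither row is constant on $S$ then $E_1(S)=1-|\rho(S)|$,
where $\rho$ is the Pearson correlation.
The example has many copies of $\pm(3,1)$ and $\pm(1,3)$, and a few points on a short
parabolic arc near $(1,-1)$.
The optimal outliers all lie on the arc.
Moving a single point along the arc makes them run through exponentially many patterns.

\paragraph{Theorem~3.}
Let $m=2$ and $r=1$.
\begin{description}
\item[Part 1.] For infinitely many $n$ there is a $k$ with the following property.
Let $\phi:\mathbb R^2\to\mathbb R^M$ be any map and $r'$ any rank.
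Suppose that for all data $x_1,\ldots,x_n$, every optimal set of $k$ outliers for uncentered,
unscaled RPCA of rank $r'$ on $\phi(x_1),\ldots,\phi(x_n)$ is optimal for standardized RPCA
on $x_1,\ldots,x_n$. Then $M=\Omega(\sqrt n)$.
\item[Part 2.] There is an input with a unique optimum for which no nonzero polynomial of
degree at most 2 is nonnegative on the non-outliers and nonpositive on the outliers.
\item[Part 3.] Standardized RPCA is NP-hard. If the centering is omitted from Step~2,
and the scaling is kept, the problem can be solved in polynomial time.
\end{description}

Part~2 disproves Claim~3 of~\cite{Harary}.
Part~3 limits the proposal of~\cite{HWS}: there is an efficient and optimal uncentered
robust algorithm to which optimal centering cannot be added efficiently by any method,
unless $\mathrm P=\mathrm{NP}$.
Unlike Theorems~1 and~2, this hardness relies on numbers with many digits.

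\section*{Appendix: proofs of the theorems}
We use three published results. In each of them the case of an empty choice is allowed
when it makes sense.

\paragraph{Theorem (Deshpande, Rademacher, Vempala and Wang~\cite{DRVW}):}
Every matrix has a set of at most $r$ rows such that projecting all rows on their span gives a squared
Frobenius error at most $r{+}1$ times that of the best rank $r$ approximation.

\paragraph{Theorem (Derezi\'nski and Warmuth~\cite{DW}):}
Let $z_1,\ldots,z_\ell$ span $\mathbb R^d$. Choose $d$ of them with probability proportional
to their squared determinant. For $y\in\mathbb R^\ell$, let $\beta$ solve
$\beta^Tz_i=y(i)$ on the chosen indices. Then the expectation of $\sum_i(y(i)-\beta^Tz_i)^2$
is at most $d{+}1$ times the least squares minimum.

\paragraph{Theorem (Manurangsi~\cite{Man}):}
Assume ETH. There is a constant $c_0>0$ such that no polynomial time algorithm,
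given a graph on $M$ vertices and a number $\kappa\le M$, distinguishes between these cases:
(yes) there is a clique of size $\kappa$;
(no) every $\kappa$ vertices span at most $\gamma\binom\kappa2$ edges,
where $\gamma=M^{-1/(\log\log M)^{c_0}}$.

\subsection*{Notation}
For a row $y$, let $\|y\|_S$ be the length of its restriction to $S$, and let
$\sigma_S(y)=\min_c\|y-c\one\|_S$. Thus $\sigma_S$ is a seminorm, $\sigma_S(y)\le\|y\|_S$,
and the denominators in~\eqref{err} are $\sigma_S(y_j)^2$.
The indicator row of a set $B$ of points is $\one_B$.
We write $A\preceq A'$ if $A'-A$ is positive semidefinite.
Implied constants may depend on $r$.

\smallskip\noindent\textbf{Definition:~}
A \emph{model} consists of a dimension $d\le r{+}1$, vectors $z_1,\ldots,z_n\in\mathbb R^d$
whose first coordinate is 1, vectors $\beta_1,\ldots,\beta_m\in\mathbb R^d$, and a positive definite
$d{\times}d$ matrix $\Gamma$.
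Its fitted rows are $f_j(i)=\beta_j^Tz_i$ and its residual rows are $g_j=y_j-f_j$.
With $e_1=(1,0,\ldots,0)^T$, put
\[
\Gamma_S=\sum_{i\in S}z_iz_i^T,\qquad
v_j=\min_c\,(\beta_j-ce_1)^T\Gamma(\beta_j-ce_1),\qquad
F(S)=\sum_j\min\Big(1,\frac{\|g_j\|_S^2}{v_j}\Big).
\]
Here $0/0=0$, and $a/0=\infty$ for $a>0$.
The function $F$ is monotone and subadditive.
Replacing $\Gamma$ by $\Gamma_S$ in the formula for $v_j$ gives $\sigma_S(f_j)^2$.

\smallskip
The first lemma replaces the $m$ unknown variances by the one small matrix $\Gamma$,
which can be guessed. Its choice of a few rows and columns is a form of cross approximation;
compare~\cite{ZO}.

\paragraph{Lemma~1.}
\begin{description}
\item[Part 1.] For any model, any $S$ and any $t\ge1$: if $\Gamma\preceq t\,\Gamma_S$ then $E_r(S)\le4t\,F(S)$.
\item[Part 2.] For fixed $r$ one can compute in polynomial time a list of models such that,
for every nonempty $S$, some model in the list satisfies
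\begin{equation}\label{good}
\tfrac34\Gamma_S\preceq\Gamma\preceq\tfrac54\Gamma_S,
\qquad F(S)\le6(r{+}1)(r{+}2)\,E_r(S).
\end{equation}
\end{description}

\pf
For Part~1, let $\mathcal L$ be spanned by the $d$ coordinate rows of $(z_i)_{i\in S}$.
It contains $\one$ and every $f_j$.
Consider term $j$ of~\eqref{err}, and write $a=\|g_j\|_S$.
If $a=0$ the term is zero.
If $0<a\le\sigma_S(f_j)/2$ then $\sigma_S(y_j)\ge\sigma_S(f_j)/2$,
so the term is at most $4a^2/\sigma_S(f_j)^2$.
For larger $a$ the same bound holds because the term is at most 1.
Since $\sigma_S(f_j)^2\ge v_j/t$, the term is at most $\min(1,4ta^2/v_j)$.
Summing over $j$ proves Part~1.

For Part~2, fix $S$. Apply the theorem of~\cite{DRVW} to $Z_S$, and keep a basis of the
span of the selected rows. Say it has $d{-}1$ rows.
Let $z_i$ consist of 1 followed by the entries of column $i$ of $X$ in these rows.
Then $(z_i)_{i\in S}$ spans $\mathbb R^d$, and
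\[
\sum_j\min_\beta\frac{\sum_{i\in S}(y_j(i)-\beta^Tz_i)^2}{\sigma_S(y_j)^2}\le(r{+}1)E_r(S),
\]
where $j$ runs over the rows that are not constant on $S$.
The distribution in the theorem of~\cite{DW} does not depend on $y$.
By linearity of expectation, there are $d$ points of $S$ with independent $z_i$ such that
the vectors $\beta_j$ that interpolate $y_j$ at these points satisfy
\begin{equation}\label{cross}
\sum_j\frac{\|g_j\|_S^2}{\sigma_S(y_j)^2}\le(r{+}1)(r{+}2)E_r(S).
\end{equation}
Rows that are constant on $S$ are interpolated exactly there, and add nothing to $F(S)$.

Next choose $d$ of the vectors $(z_i)_{i\in S}$ with the largest absolute determinant,
and use them as a basis. By Cramer's rule, all $z_i$ with $i\in S$ have coordinates in $[-1,1]$.
In this basis $\Gamma_S\succeq I$, and its entries are at most $n$ in absolute value.
Round them to the nearest multiples of $1/(2d)$. This changes the matrix by at most $1/4$ in
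spectral norm. Returning to the original basis gives a matrix $\Gamma$ as in~\eqref{good}.

If $\|g_j\|_S\le\sigma_S(y_j)/2$ then
$v_j\ge\frac34\sigma_S(f_j)^2\ge\frac3{16}\sigma_S(y_j)^2$.
Otherwise term $j$ of~\eqref{cross} exceeds $1/4$.
In both cases term $j$ of $F(S)$ is at most 6 times term $j$ of~\eqref{cross}.
This proves~\eqref{good}.

The model is determined by at most $r$ rows, $2d$ points, and $d^2$ numbers with $O(n)$
possible values each. We list all such choices that give a model.
\done

\medskip
Without scaling, the proof of~\eqref{cross} works with all denominators replaced by 1.
Keeping the $\ell$ points with the smallest residuals in each model therefore approximates
centered RPCA within a constant. With scaling we have to minimize $F$, and this is where MkU enters.

\paragraph{Lemma~2.}
Suppose MkU has a polynomial time algorithm with ratio $\alpha(N)$.
Given a model, a set $P$ of points and $0\le h\le|P|$, one can find in polynomial time a subset of $P$
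of size $h$ that minimizes $F$ within a factor of $4\alpha(n)$.

\pf
Put $c_{ji}=\min(1,g_j(i)^2/v_j)$, so that $F(S)=\sum_j\min(1,\sum_{i\in S}c_{ji})$.
Let $F^*$ be the minimum. We return the better of two candidates.

The first consists of the $h$ points with the smallest $\sum_jc_{ji}$.
If $F^*<1$ then no inner sum is truncated at the optimum, and this candidate is optimal.

Suppose $F^*\ge1$. Take a prime $p$ with $mn<p\le2mn$, and round each $c_{ji}$ up to a
multiple $\tilde c_{ji}$ of $1/p$. The resulting function satisfies $F\le\tilde F\le F+1$.
For $i\in P$ define the set
\[
A_i=\{(j,a,b):\ 1\le j\le m,\ \ 0\le a,b<p,\ \ ((ai+b)\bmod p)<p\,\tilde c_{ji}\}.
\]
For fixed $j$ and uniform $a,b$, the events $(j,a,b)\in A_i$ are pairwise independent,
with probabilities $\tilde c_{ji}$.
Let $s=\sum_{i\in S}\tilde c_{ji}$.
The number of $i\in S$ whose event occurs has mean $s$ and second moment at most $s+s^2$.
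So it is positive with probability at least $s/(1+s)\ge\frac12\min(1,s)$,
and at most $\min(1,s)$. Therefore
\[
\tfrac12\tilde F(S)\le\frac1{p^2}\Big|\bigcup_{i\in S}A_i\Big|\le\tilde F(S).
\]
The second candidate is the output of the MkU algorithm on these $|P|\le n$ sets.
Its value is at most $2\alpha(n)(F^*+1)\le4\alpha(n)F^*$.
\done

\paragraph{Proof of Theorem~1, Part~1.}
Let the sets be $A_1,\ldots,A_N\subseteq\{1,\ldots,M\}$, with $1\le h\le N$.
Create one point for each set, and $2rL$ further points called anchors.
Here $L=c'N$, and $c'$ is a large integer that depends only on $r$. Set $k=N-h$.

Divide the anchors into $r$ groups of size $2L$.
Let the row $w_t$ be $+1$ on half of group $t$, $-1$ on its other half, and 0 on all other points.
The matrix $X$ has $M$ copies of each $w_t$, and for each element $j$ it has the row
\[
y_j=w_1+n\,\one_{B_j},\qquad B_j=\{i: j\in A_i\}.
\]
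Any $S$ of size $n-k$ contains at least $h$ of the set points.
Let $u(S)$ be the size of the union of the corresponding sets. We show that
\begin{equation}\label{sandwich}
u(S)/2\le E_r(S)\le u(S).
\end{equation}
For the upper bound take $\mathcal L=\spn(\one,w_1,\ldots,w_r)$ in~\eqref{err}.
Only the elements of the union contribute, and each contributes at most 1.

For the lower bound restrict all rows to $S$, and let $j$ be in the union.
The nonzero vectors $w_1,\ldots,w_r,\one_{B_j}$ have disjoint supports.
At most $N$ points were removed, so $|\one^Tw_t|\le N$, $\|w_t\|_S^2\ge L$ and $|S|\ge L$.
Hence the cosine between $\one$ and $w_t$ is at most $N/L$ in absolute value,
and the cosine between $\one$ and $\one_{B_j}$ is at most $\sqrt{N/L}$.
Also $\|w_1\|_S\le n^{-1/2}\|n\one_{B_j}\|_S$.
It follows that the correlation matrix of $w_1,\ldots,w_r,y_j$ tends to the identity as
$c'\to\infty$, uniformly in the instance, in $S$ and in $j$.
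Fix $c'$ so that its smallest eigenvalue is at least $1/2$.
Then these $r{+}1$ rows contribute at least $1/2$ to~\eqref{err}, for every $\mathcal L$.
Different elements $j$ can use different copies of the $w_t$, which proves~\eqref{sandwich}.

Keeping all anchors and an optimal choice of $h$ sets shows that $\OPT_r$ is at most the
optimum of MkU. If $S$ has ratio $\alpha(n)$, then by~\eqref{sandwich} any $h$ of its sets have
ratio $2\alpha(n)$. Finally, $n=(2rc'+1)N$.
\done

\paragraph{Proof of Theorem~1, Part~2.}
A small value of $F$ is not enough, because Part~1 of Lemma~1 also needs the vectors $z_i$ of
the selected points to be spread out. We enforce this by selecting points separately from
classes of similar vectors.
For each model in the list of Lemma~1, write $|z|=(z^T\Gamma^{-1}z)^{1/2}$ and do the following:
\begin{description}
\item[1.] Keep only the points with $1/(2\ell)\le|z_i|^2\le2$.
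\item[2.] While some point $p$ is unassigned, form a new class from all unassigned points $i$
with $|z_i-z_p|\le|z_p|/(16d)$. Let the classes be $P_1,\ldots,P_K$.
\item[3.] For all $q$ and $0\le h\le|P_q|$, compute $S_{q,h}\subseteq P_q$ of size $h$ by Lemma~2.
\item[4.] For each $\tau$ among the values $F(S_{q,h})$, let $U_q$ be the largest
$S_{q,h}$ with $F(S_{q,h})\le\tau$. If possible, form a candidate $S\subseteq\bigcup_qU_q$ of size
$\ell$ that has at least $\min(|U_q|,\lfloor\ell/K\rfloor)$ points from each $U_q$.
\end{description}
Return the best candidate. It suffices to evaluate the errors within a factor of 2,
so the running time is polynomial.

The vectors $z_p$ chosen in Step~2 whose norms lie in $[a,2a]$ are at distance more than
$a/(16d)$ from each other. By comparing volumes there are $O(1)$ of them.
Thus $K=O(\log2\ell)$. We may assume $K\le\ell$, since bounded $\ell$ can be handled by
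exhaustive search.

Let $S^*$ be optimal, and consider a model that satisfies~\eqref{good} for $S^*$.
For $i\in S^*$ we have $1/\ell\le z_i^T\Gamma_{S^*}^{-1}z_i\le1$.
The lower bound is the Cauchy--Schwarz inequality with $e_1^Tz_i=1$ and $e_1^T\Gamma_{S^*}e_1=\ell$.
So all of $S^*$ survives Step~1.
Let $h_q=|S^*\cap P_q|$, and take $\tau=\max_qF(S_{q,h_q})$.
By Lemma~2 and monotonicity, $\tau\le4\alpha(n)F(S^*)$.
Since $|U_q|\ge h_q$, Step~4 produces a candidate $S$, and
\begin{equation}\label{FS}
F(S)\le K\tau\le4K\alpha(n)F(S^*).
\end{equation}

We have $|S\cap P_q|\ge\min(h_q,\lfloor\ell/K\rfloor)\ge h_q/(2K)$.
So there is a map $\pi:S^*\to S$ that preserves classes and takes each value at most $2K$ times.
Points of one class satisfy $|z_i-z_{\pi(i)}|\le|z_i|/(4d)$, and
$\sum_{i\in S^*}|z_i|^2=\operatorname{tr}(\Gamma^{-1}\Gamma_{S^*})\le4d/3$.
For any $x$ with $x^T\Gamma x=1$ we have $(x^Tz)^2\le|z|^2$, and the triangle inequality gives
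\[
\sqrt{2K\,x^T\Gamma_Sx}\ \ge\ \Big(\sum_{i\in S^*}(x^Tz_{\pi(i)})^2\Big)^{1/2}
\ \ge\ \sqrt{\frac45}-\frac1{4d}\sqrt{\frac{4d}3}\ \ge\ \frac12 .
\]
Therefore $\Gamma\preceq8K\,\Gamma_S$.
Part~1 of Lemma~1, together with~\eqref{FS} and~\eqref{good}, now gives
$E_r(S)\le32K\,F(S)=O(K^2\alpha(n))\,\OPT_r$.
\done

\paragraph{Proof of Theorem~2.}
In the previous construction an algorithm with slack could remove all the set points.
We prevent this by letting those points carry the signal.

Take an instance of the problem in~\cite{Man}, with $N$ edges.
Put $h=\binom\kappa2$ and $\lambda=\gamma^{-1/3}$.
We may assume that $M$ is large, $\kappa\ge5$ and $N\ge h$, since the other instances are easy.
Let $n$ be a power of 4 with $M^4\le n<4M^4$.
Associate $N$ of the $n$ points with the edges, and set $k=N-h\le\sqrt n$.
Let $z$ be the indicator row of the edge points, and let $B_j$ be the set of edges at vertex $j$.
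Let $w_1,\ldots,w_{h\kappa}$ be orthonormal rows with entries $\pm1/\sqrt n$,
taken from a Sylvester--Hadamard matrix. The rows of $X$ are
\[
z+M\,\one_{B_j}\quad(\text{vertex rows, }j\le M),\qquad
z+w_t\quad(\text{noise rows, }t\le h\kappa).
\]
Take $c=c_0+1$. For large $M$ we then have $\alpha+2\le\lambda/100$.

\smallskip\noindent\emph{The yes case.}
Remove the $k$ edges outside the clique, and take $\mathcal L=\spn(\one,z)$.
Only the $\kappa$ vertex rows of the clique differ from $z$, and they contribute at most $\kappa$.
Since $10\le h\le\ell/4$, we have $\sigma_S(z+w_t)\ge\sqrt{3h/4}-1\ge\sqrt h/2$.
Each noise row is within distance 1 of $\mathcal L$, and so contributes at most $4/h$.
Thus $\OPT_1\le5\kappa$.

\smallskip\noindent\emph{The no case.}
The graph has an edge, so $\gamma h\ge1$, that is, $h\ge\lambda^3$.
Let $S$ be any set with $|S|\ge n/2$, and suppose that it contains $h'$ edge points.
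Restrict all rows to $S$. Let $\mathcal L$ attain the minimum in~\eqref{err} for rank
$\lfloor\alpha\rfloor$, and let $\mathcal L'=\mathcal L+\spn z$, so that $\dim\mathcal L'\le\lambda/100$.
If vectors $a_t$ satisfy $\sum_t(a_t^Tx)^2\le C\|x\|^2$ for all $x$, then summing over an
orthonormal basis of $\mathcal L'$ gives
\begin{equation}\label{frame}
\sum_t\dist^2(a_t,\mathcal L')\ge\sum_t\|a_t\|^2-C\dim\mathcal L'.
\end{equation}

Suppose first that $h'+1\le h/\lambda$.
The restricted $w_t$ have squared length at least $1/2$, and~\eqref{frame} applies to them with $C=1$.
Since $z\in\mathcal L'$, the numerators of the noise rows in~\eqref{err} add up to at least
$h\kappa/2-\lambda/100\ge h\kappa/4$.
Each denominator is at most $\|z+w_t\|_S^2\le2(h'+1)$.
The error is therefore at least $\lambda\kappa/8$.

Otherwise $h'\ge h/(2\lambda)$. Suppose that these edges touch $u$ vertices, and let $u'=\max(u,\kappa)$.
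Averaging over subsets of size $\kappa$ shows that any $u'$ vertices span at most
$\gamma\binom{u'}2$ edges. So
\[
(u')^2\ge2h'/\gamma\ge h\lambda^2\ge\kappa^2\lambda^2/4,
\]
and hence $u=u'\ge\lambda\kappa/2$.
For each touched vertex $j$, let $a_j=\one_{B_j}/\|\one_{B_j}\|_S$.
Every point lies in at most two of the sets $B_j$, so by the Cauchy--Schwarz inequality
\eqref{frame} applies with $C=2$.
Since $\|z\|_S\le M$, row $j$ has length at most $2M\|\one_{B_j}\|_S$,
and it contributes at least $\frac14\dist^2(a_j,\mathcal L')$ to~\eqref{err}.
The error is therefore at least $\frac14(u-\lambda/50)\ge\lambda\kappa/16$.

\smallskip
An algorithm as in the theorem would return an error of at most $5\kappa\alpha\le\lambda\kappa/20$
in the yes case, and of at least $\lambda\kappa/16$ in the no case.
Evaluating this error distinguishes between the cases.
\done

\subsection*{The points in the plane}
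We use coordinates $(s,v)$, in which the data point is $(2s+v,\,2s-v)$.
Let $1\le h<N$ and $H\ge1$ be integers, and let $a_1,\ldots,a_N$ be integers in $[-H,H]$.
For a large absolute integer constant $c_1$ and a small absolute rational constant $c_2>0$, put
\[
L=c_1N,\qquad \ell=4L+h,\qquad k=N-h,\qquad
\delta=\frac{c_2}{\ell H^2},\qquad \omega=\frac{\ell+h}{8L}.
\]
The data consists of $L$ copies of each of the four anchors $(s,v)=(\pm1,\pm1)$,
and of the $N$ arc points
\[
(s_i,v_i)=(\delta a_i,\ 1+\omega\delta^2a_i^2).
\]

\paragraph{Lemma~3.}
Every optimal $S$ consists of all the anchors and of a set $J$ of $h$ arc points that minimizes
$|\sum_{i\in J}a_i|$.

\pf
The correlation is a function of the averages of $s,v,s^2,sv,v^2$ over $S$:
\begin{equation}\label{rho}
\rho=\frac{4-\xi}{\sqrt{(4+\xi)^2-16\zeta^2}},\qquad
\xi=\frac{\Var v}{\Var s},\qquad \zeta=\frac{\Cov(s,v)}{\Var s}.
\end{equation}
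For every $S$ of size $\ell$, the five averages are within $O(1/c_1)$ of $(0,0,1,0,1)$.
The function is smooth near that point, where its value is $3/5$ and its gradient is
$\frac8{25}(0,0,1,0,-1)$.
In particular $\rho>0$, and the optimal sets are those that maximize $\rho$.

Write $\eta=\delta H\le c_2$. If $S$ misses an anchor, exchange one of its arc points for that anchor.
The quantity $s^2-v^2$ is 0 at an anchor and $-1+O(\eta^2)$ on the arc.
By the mean value theorem, $\rho$ changes by $\frac1\ell\big(\frac8{25}+O(1/c_1+c_2)\big)>0$.
So an optimal $S$ contains all the anchors.

For such a set put $A=\sum_{i\in J}a_i$, $Q=\sum_{i\in J}a_i^2$ and $\theta=1+h/\ell$.
Using $1-h/\ell=4L/\ell$ and $2\omega(1-h/\ell)=\theta$, we get
\begin{align*}
\ell\Var s&=4L+\delta^2Q-\delta^2A^2/\ell,\\
\ell\Var v&=\ell-h^2/\ell+2\omega(1-h/\ell)\delta^2Q+O(\ell\eta^4)
=\theta\,(4L+\delta^2Q)+O(\ell\eta^4),\\
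\ell\Cov(s,v)&=4L\,\delta A/\ell+O(\ell\eta^3).
\end{align*}
The curvature $\omega$ was chosen so that $Q$ cancels from the ratio of the first two lines:
\[
\xi=\theta\Big(1+\frac{\delta^2A^2}{4L\ell}\Big)+O(\eta^4),\qquad
\zeta=\frac{\delta A}\ell+O(\eta^3).
\]
Substituting in~\eqref{rho} gives
\[
\log\rho=\log\frac{4-\theta}{4+\theta}-q\,\frac{\delta^2A^2}{\ell^2}+O(\eta^4),\qquad
q=\frac{8\theta}{16-\theta^2}\cdot\frac\ell{4L}-\frac8{(4+\theta)^2}.
\]
Since $1\le\theta\le2$, we have $q\ge\frac8{15}-\frac8{25}>\frac15$.
Since $\eta^4=c_2^2\,\delta^2/\ell^2$, the remainder is less than $\delta^2/(10\ell^2)$ in absolute
value when $c_2$ is small. As $A^2$ is an integer, a smaller $A^2$ gives a strictly larger $\rho$.
\done

\paragraph{Proof of Theorem~3.}
Take $N=2k+1$, $h=k+1$, $H=2^{2k+1}$, and $a_i=2^i$ for $i\le2k$. Then $n=\Theta(k)$.
For a set $T\subseteq\{1,\ldots,2k\}$ of size $k$, let $a_N=-\sum_{i\in T}2^i$.
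The only nonempty set of indices with zero sum is $T\cup\{N\}$.
By Lemma~3 the optimum is unique, and it keeps exactly these arc points.
Only the last point depends on $T$.
Every subset of $\{1,\ldots,k\}$ has the form $T\cap\{1,\ldots,k\}$, so each of the $2^k$
patterns of keeping and removing the first $k$ arc points occurs in one of these inputs.

\smallskip\noindent\emph{Part 1.}
For each of these inputs the mapped problem has the same unique optimum.
Let $\Pi$ be the projection on the orthogonal complement of its best subspace.
The value $\phi(x)^T\Pi\,\phi(x)$ is strictly smaller at each kept point than at each removed point,
since otherwise exchanging the two would give a second optimum.
This value is a linear function of the symmetric matrix $\phi(x)\phi(x)^T$.
So halfspaces in dimension $M(M{+}1)/2$ cut out all subsets of $k$ fixed points.
By Radon's theorem $k\le M(M{+}1)/2+1$, and $M=\Omega(\sqrt n)$.

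\smallskip\noindent\emph{Part 2.}
Take $k=7$, and perturb the first seven arc points $p_1,\ldots,p_7$ so that no nonzero polynomial of degree
at most 2 vanishes on six of them.
There are finitely many inputs, each with a unique optimum, so a small perturbation changes none of the optima.
These polynomials form a space of dimension 6.
Hence there are numbers $b_1,\ldots,b_7$, none of them zero, with $\sum_ib_if(p_i)=0$ for all such $f$.
Choose the input whose optimum keeps $p_i$ exactly when $b_i>0$.
A separating $f$ has $b_if(p_i)\ge0$ for all $i$. It therefore vanishes at all seven points, and $f=0$.

\smallskip\noindent\emph{Part 3.}
Given a Subset Sum instance with positive integers $a_1,\ldots,a_{N-1}$ and target $t>0$, set $a_N=-t$.
There is a solution exactly when some nonempty set of the $a_i$ has zero sum.
Test the full set directly, and each size $h<N$ by Lemma~3.
The points are rational with polynomially many digits, so the problem is NP-hard.

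Without centering we use a standard vertex enumeration.
If some row has at least $\ell$ zeros, the optimal error is 0.
Otherwise we must maximize $|B_{12}|/\sqrt{B_{11}B_{22}}$ over the matrices $B=\sum_{i\in S}x_ix_i^T$.
For $a\ge0$, the matrices with positive diagonal and $|B_{12}|\le a\sqrt{B_{11}B_{22}}$ form a convex set.
So the maximum is attained at a vertex of the convex hull of the matrices $B$.
Each vertex is obtained by sorting the $x_ix_i^T$ by a generic linear function and keeping the first $\ell$.
The possible orders correspond to the cells of an arrangement of $O(n^2)$ planes in $\mathbb R^3$,
and can be listed in polynomial time.
\done

\end{document}
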